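# Efficiently computable Lipschitz functions as value functions of polynomial control problems with reflecting boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value function of a Mayer problem with smooth data, reflected at the boundary of a convex set, is locally Lipschitz. We show that in high dimension this cannot be improved, even when the boundary is a hyperplane, the control set is a polytope, and the dynamics and the cost are polynomials. Let $h$ be a Lipschitz function on $[0,1]^d$ that is computable simultaneously in linear space and subexponential time. We construct such a problem, in a dimension $N$ depending on $h$, whose value function equals $h(x_1,\dots,x_d)+x_{d+1}$ on $[0,1]\times[0,1]^N$. With dynamics of class $C^m$, $m$ finite, every Lipschitz $h$ occurs. In particular, there is a polynomial problem whose value function, on an open set, is nowhere twice differentiable, has its gradient in no fractional Sobolev space, and lacks directional derivatives on a residual set of full Hausdorff dimension.

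**Mathematics Subject Classification.** 34A60, 49J52, 49L20, 49N60, 68Q15.

**Keywords.** Boundary reflection, Value function, Semiconcavity, Optimal feedback, Exact penalization, Counter machines.

## 1. Introduction

We study the reflected control system

$$\begin{cases} i)\ y'(s)\in f(y(s),u(s))-N_K(y(s)) & \text{for a.e. } s\in[t,T],\\ ii)\ y(s)\in K \text{ for all } s\in[t,T], & y(t)=x.\end{cases}\tag{1}$$

The set $K\subset\mathbb R^N$ is closed, $N_K$ is its normal cone, and $u(\cdot)$ belongs to the set $\mathcal U$ of measurable functions with values in a compact set $U$. The associated Mayer problem has the value function

$$V(t,x):=\inf\{g(y^u(T))\mid u(\cdot)\in\mathcal U,\ y^u(\cdot)\text{ solves (1)}\}.\tag{$\mathcal P$}$$

For proximal retract sets $K$, in particular for convex sets, Serea [17, 18] shows that $V$ is locally Lipschitz. It follows in [18, Sect. 3] that $V$ has a directional derivative at almost every time along every trajectory, and that the optimal trajectories are the solutions of $y'\in G(s,y)$, where

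$$G(t,x):=\Big\{v\in f(x,U)-N_K(x)\ \Big|\ \frac{\partial V}{\partial(1,v)}(t,x)=0\Big\}.$$

We ask how much these statements improve when the data are as regular as possible.

Without reflection they improve a great deal. For smooth data, $V$ is locally semiconcave. It therefore has directional derivatives everywhere and is twice differentiable almost everywhere. Its gradient has locally bounded variation, and its singular set has codimension at least one. Moreover, $G$ is upper semicontinuous with compact values (see [3, 4]). Reflection creates convex corners: $K=[0,\infty)$, $f=-1$ and $g(x)=x$ give $V(t,x)=(x-T+t)^+$. One might still expect the consequences of semiconcavity to survive away from a thin set, at least for polynomial data and a flat boundary.

We prove that they do not. With polynomial data and one reflecting hyperplane, we realize exactly every Lipschitz function $h$ that is computable simultaneously in linear space and subexponential time (Theorem 3.1). For one explicit $h$, all the properties just listed fail in every open subset of a cube (Corollary 3.3). Some restriction on $h$ is necessary (Proposition 3.4). The dimension of our examples is large and we do not estimate it. We make no claim about low dimensions or generic data.

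The method is the following. Let $\Gamma$ be the graph of $h$. On curves with bounded acceleration we build two functionals $\mathcal Z$ and $\mathcal J\ge0$, with polynomial integrands, such that

$$\mathcal Z(\{\mathcal J=0\})=\Gamma,\qquad d_\Gamma(\mathcal Z)\le\Lambda\mathcal J.$$

A curve with $\mathcal J=0$ performs in finite time the infinitely many steps of a machine that prints the digits of a point of $\Gamma$. Since $\mathcal J$ is a sum of squares, a direct reading of the digits has an error of order $\mathcal J^{1/2}$, and the controller would profit from small violations. We cancel this error by making the controller supply an adjoint state as well. The reflection then produces the norm in the formula

$$h(z)=\min\{\bar\eta+L|z-\bar z|_\infty\mid(\bar z,\bar\eta)\in\Gamma\},$$

where $L$ is a Lipschitz constant of $h$.

The link between reflected control problems and Neumann problems for Hamilton–Jacobi equations goes back to Lions [10]. For a class of such equations, Mitake and Ni [13] recently proved a semiconcavity estimate with the optimal exponent $3/2$. Our examples show that smoothness of the data alone gives no estimate of this kind for $(\mathcal P)$. The closest negative results that we know concern systems without reflection. They are the non-subanalytic reachable sets and cost functions of Łojasiewicz and Sussmann [11], the fractal optimal syntheses of Zelikin, Lokutsievskii and Hildebrand [21], and Berger's switched linear systems whose value functions are nondifferentiable on a dense set [1]. These works exhibit particular irregularities, whereas we prescribe the value function, on a fixed finite horizon.

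Several of our tools are borrowed. The simulation of Turing machines by counters is classical [6, 12], and so is the simulation of machines by differential equations with a periodic clock, in unbounded time [2, 7]. Maps with large sets of critical values go back to Whitney [20]. The cubic that selects our instructions is that of Kupka [8], whose example was recently placed inside an endpoint map by Lerario, Rizzi and Tiberio [9]. Correcting a functional with an approximate adjoint is a standard device in numerical analysis [14]. The function in Lemma 3.2 is a quantitative version of an example of Rockafellar [15].

Section 2 fixes the class of problems, and Sect. 3 contains the main results. The functionals $\mathcal Z$ and $\mathcal J$ are constructed in Sect. 4, and the reflected system in Sect. 5.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $d_A$ for the distance to a set $A$. The basis vector corresponding to a coordinate $j$ is $\mathbf 1_j$. Directional derivatives are one-sided. The constant $C$ may change from line to line.

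## 2. Setting of the problem

### 2.1. Assumptions

All our problems satisfy the following conditions.

**(A1)** $K=\{x\in\mathbb R^N\mid x_N\ge0\}$, the set $U$ is a convex polytope, $f$ and $g$ are of class $C^1$, and $f$ is affine in $u$.

**(A2)** $T>1$, and the solutions of (1) with $(t,x)\in[0,1]\times[0,1]^N$ exist up to time $T$ and stay in a fixed ball.

Multiplying $f$ by a smooth cutoff equal to one near this ball does not change these solutions. It makes $f$ bounded and globally Lipschitz in $x$, so that the hypotheses of [18] hold. We call the problem *polynomial* if $f$, before the cutoff, and $g$ are polynomials.

**Definition 2.1.** A problem satisfying (A1), (A2) *realizes* $h:[0,1]^d\to\mathbb R$ if

$$V(t,x)=h(x_1,\dots,x_d)+x_{d+1}\qquad\text{for all }(t,x)\in[0,1]\times[0,1]^N.$$

As usual in the Mayer form, the coordinate $x_{d+1}$ stores the accumulated running cost.

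**Definition 2.2.** A deterministic Turing machine *computes* a Lipschitz function $h:[0,1]^d\to\mathbb R$ if, given the $dn$ binary digits of a point $z\in[0,1)^d\cap2^{-n}\mathbb Z^d$, it returns an integer $k$ with $|h(z)-k2^{-n}|\le2^{-n}$. We call $h$ *efficiently computable* if some machine does so using $O(n)$ cells and $2^{o(n)}$ steps.

Linear space together with polynomial time is therefore enough. The number of tapes does not affect the definition.

### 2.2. Control systems reflected at a hyperplane

For a continuous path $Y$ on $[t,T]$ with $Y(t)\in K$, set

$$\mathcal S(Y)(s):=Y(s)+\max_{t\le s'\le s}(-Y_N(s'))^+\,\mathbf 1_N.\tag{2}$$

By Skorokhod's formula, $y$ solves (1) if and only if $y=\mathcal S\big(x+\int_t^{\cdot}f(y,u)\big)$. We read from (2) that $\mathcal S$ commutes with increasing changes of time and is $2$-Lipschitz for the uniform norm on every interval $[t,s]$. Hence Gronwall's inequality applies to (1) as it does to an ordinary differential equation.

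## 3. Main results

We begin with the realization theorem.

**Theorem 3.1.** *Let $h:[0,1]^d\to\mathbb R$ be $L$-Lipschitz for $|\cdot|_\infty$, where $L\ge1$ is an integer.*

(i) *If $h$ is efficiently computable, it is realized by a polynomial problem in some dimension $N$. The coefficients can be taken in $\mathbb Q[\pi,\ln2]$, with $T$ and the vertices of $U$ integral.*

(ii) *Without any computability assumption, for every integer $m\ge1$ the function $h$ is realized in dimension $N=(4m+9)d+3$ by a problem with $f$ of class $C^m$ and $g$ polynomial.*

*In both cases the problem can be chosen so that, for some $u^\circ\in U$,*

$$f(x,u^\circ)=\mathbf 1_{d+2}+6x_{d+2}(1-x_{d+2})(\mathbf 1_1+L\mathbf 1_{d+1}).\tag{3}$$

The proof is given in Sect. 5, after the preparations of Sect. 4.

We apply the theorem to the following function. Expand $z\in[0,1)$ in base two, without an infinite tail of ones. For $j\ge2$, put $\varepsilon_j(z)=-1$ if the digits in the block $B_j=\{2^j+1,\dots,2^j+j\}$ all vanish, and $\varepsilon_j(z)=1$ otherwise. The blocks are disjoint, so the $\varepsilon_j$ are independent for Lebesgue measure. The set $\{\varepsilon_j=-1\}$ has measure $2^{-j}$. Thus almost every $z$ has only finitely many negative signs, and we can define

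$$h(z):=\int_0^z\prod_{j\ge2}\varepsilon_j(z')\,dz'.\tag{4}$$

**Lemma 3.2.** *The function (4) is efficiently computable and $|h'|=1$ almost everywhere. Moreover:*

(i) *On every dyadic interval of length $2^{-n}$, with $n=2^j$ and $j\ge2$, the mean of $h'$ is $\pm m_j$, where $0<m_j\le1-2/n$ and $m_j\to1$.*

(ii) *The points where $h$ has no right derivative form a residual set, of Hausdorff dimension one in every subinterval of $[0,1]$.*

*Proof.* The mean of $h'$ on a dyadic interval is the product of the means of the $\varepsilon_j$ on that interval. The $j$th factor is $1$ if the interval prescribes a nonzero digit in $B_j$. Otherwise it is $1-2^{1-l}$, where $l$ is the number of free digits in $B_j$. This gives (i), with $m_j=\prod_{i\ge j}(1-2^{1-i})$ and sign $\varepsilon_2\cdots\varepsilon_{j-1}$.

If $z$ has $n$ digits, then $[0,z)$ is a disjoint union of at most $n$ dyadic intervals of length at least $2^{-n}$. Evaluate the corresponding products one after another, keeping the factors with $j\le Cn$ and rounding to $Cn$ digits. This computes $h$ in polynomial time and linear space.

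Let $E$ be the set of points with infinitely many negative signs. If $\varepsilon_j(z)=-1$, then $z$ lies within $2^{-j}|I|$ of the left end of its dyadic interval $I$ of length $2^{-2^j}$. The difference quotient of $h$ between $z$ and the right end of $I$ is therefore

$$\varepsilon_2(z)\cdots\varepsilon_{j-1}(z)\,m_j+O(2^{-j}).$$

For $z\in E$ these quotients accumulate at both $1$ and $-1$, so there is no right derivative.

The set $E$ is residual because each $\bigcup_{j\ge j_0}\{\varepsilon_j=-1\}$ has dense interior. To find its dimension, prescribe the first $2^{j_0}$ digits, put zeros in all blocks $B_j$ with $j\ge j_0$, and choose the other digits by independent fair coins. The resulting probability measure is carried by $E$, and it gives mass at most $2^{-n+o(n)}$ to dyadic intervals of length $2^{-n}$. The mass distribution principle [5, Chapter 4] yields (ii). □

**Corollary 3.3.** *There is a polynomial problem satisfying (A1), (A2), in some dimension $N$, with the following properties. Here $\mathcal O=(0,1)\times(0,1)^N$, $\mathcal O'$ is any nonempty open subset of $\mathcal O$, and $\theta\in(0,1)$ is arbitrary.*

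(i) *At no point of $\mathcal O$ does $V$ have a first order expansion with remainder $O(\|\cdot\|^{1+\theta})$. The Clarke gradient of $V$ is a segment of length two at every point of $\mathcal O$.*

(ii) *$\nabla V\notin W^{\theta,1}(\mathcal O')$. In particular, $\nabla V\notin BV(\mathcal O')$.*

(iii) *The points where $\partial V/\partial(1,v)$ fails to exist for some $v\in f(x,U)$ form a residual subset of $\mathcal O'$ of Hausdorff dimension $N+1$. From every point of $\mathcal O$ starts a smooth trajectory along which $\partial V/\partial(1,y'(s))$ fails to exist on a set of times of dimension one.*

(iv) *The graph of $G$ is not closed over $\mathcal O'$, even after a null set is removed from $\mathcal O'$.*

Semiconcave functions with any modulus have directional derivatives everywhere [4, Theorem 3.2.1]. So, by (iii), $V$ is not a difference of two such functions on any $\mathcal O'$.

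*Proof.* Apply Theorem 3.1(i) to (4), with $d=L=1$, so that $V=h(x_1)+x_2$ on $\mathcal O$. By Lemma 3.2(i), both sets $\{h'=\pm1\}$ have positive measure in every interval. This gives the assertion on the Clarke gradient.

Suppose that $h$ has an expansion as in (i) at $z$. The mean of $h'$ on the dyadic interval of length $2^{-n}$ containing $z$ is then $h'(z)+O(2^{-n\theta})$. Taking $n=2^j$, we obtain first $|h'(z)|=1$ and then $2/n\le C2^{-n\theta}$, which is impossible.

For (ii), let $\varphi=\partial V/\partial x_1$, and let $\varphi_n$ be its average over the dyadic cubes of side $2^{-n}$. If $\varphi\in W^{\theta,1}(Q_0)$ for a dyadic cube $Q_0\subset\mathcal O'$, summation over its subcubes $Q$ of side $2^{-n}$ gives

$$\|\varphi-\varphi_n\|_{L^1(Q_0)}\le\sum_Q\frac1{|Q|}\iint_{Q\times Q}|\varphi(a)-\varphi(a')|\,da\,da'\le C2^{-n\theta}.$$

However, $|\varphi-\varphi_n|\ge2/n$ almost everywhere when $n=2^j$.

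Finally, set $v^\circ=f(x,u^\circ)$ and $\psi=6x_3(1-x_3)>0$. By (3), for small $\delta>0$,

$$V(t+\delta,x+\delta v^\circ)-V(t,x)=h(x_1+\delta\psi)-h(x_1)+\delta\psi.$$

Thus $\partial V/\partial(1,v^\circ)$ exists exactly when $h$ has a right derivative at $x_1$. Under the constant control $u^\circ$, the coordinate $y_1$ is a diffeomorphic function of time as long as $(s,y(s))\in\mathcal O$. Hence (iii) follows from Lemma 3.2(ii) and the product inequality for Hausdorff dimension [5, Chapter 7]. Furthermore, $v^\circ\in G(t,x)$ where $h'(x_1)=-1$, and $v^\circ\notin G(t,x)$ where $h'(x_1)=1$. Both sets have positive measure in every open subset of $\mathcal O$, and $v^\circ$ is continuous in $x$. This proves (iv). □

Next we show that the hypothesis of Theorem 3.1(i) cannot be dropped and, for the coefficients used there, cannot be weakened very far.

**Proposition 3.4.**

(i) *Let $h$ be realized by a polynomial problem with coefficients in $\mathbb Q[\pi,\ln2]$, and with $T$ and the vertices of $U$ integral. Then $h$ is computable in time $2^{O(n)}$ and, by another machine, in space $O(n^2)$.*

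(ii) *Among the $1$-Lipschitz functions on $[0,1]^d$, with the uniform distance, those realized by polynomial problems with arbitrary real data form a meager set.*

*Proof.* (i) Let $\delta=2^{-n-n_0}$. Form a directed graph with nodes $(i,y)$, where $0\le i\le T/\delta$ and $y\in K\cap\delta^2\mathbb Z^N$ lies in a large fixed ball. Join $(i,y)$ to $(i+1,\Pi_K(y+\delta\tilde f))$, where $\Pi_K$ is the projection onto $K$. Here $\tilde f\in\delta\mathbb Z^N$ is a computed $O(\delta)$-approximation of $f(y,u)$, and $u$ ranges over the convex combinations of the vertices of $U$ with weights in $\delta\mathbb Z$.

A path in this graph samples the image under $\mathcal S$ of the polygonal line with increments $\delta\tilde f$. Since $f$ is affine in $u$, freezing the state, averaging the control over one step and rounding change the integral of $f$ over that step by $O(\delta^2)$. By Sect. 2.2, every trajectory from a grid point $x\in[0,1]^N$ is within $O(\delta)$ of a path from $(0,x)$, and conversely. So $V(0,x)$ differs by $O(\delta)$ from the minimum of $g$ over the accessible terminal nodes. A fixed large $n_0$ gives the required accuracy.

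The nodes have $O(n)$ digits. Adjacency is decidable in space $O(n)$, because $\pi$ and $\ln2$ are computable in linear space. A search of the graph gives the time bound. Savitch's algorithm [16], which decides accessibility in such a graph in space $O(n^2)$, gives the space bound.

(ii) Fix $N$, the degrees, the dimension of the control space and the number of vertices of $U$. Fix also an integer bound on $T$, the coefficients, the vertices and the ball in (A2). There are countably many such choices. For each of them, Gronwall's inequality shows that $h$ is a Lipschitz function of finitely many bounded parameters. These functions $h$ therefore form a set whose closure has finite box-counting dimension. Such a set is nowhere dense, since every ball in the space of $1$-Lipschitz functions contains simplices of all dimensions. □

## 4. Encoding of a Lipschitz graph

Let $\Gamma\subset\mathbb R^{d+1}$ be the graph of $h$. Given integers $M,R\ge1$, let $\mathcal W$ be the set of $w\in W^{2,\infty}(0,1;\mathbb R^M)$ such that

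$$|w(0)|_\infty\le1,\qquad|w'(0)|_\infty\le1,\qquad|w''|_\infty\le R\ \text{ a.e.}$$

Given $P:\mathbb R^{1+2M}\to\mathbb R^{d+1}$ and $Q:\mathbb R^{1+2M}\to\mathbb R$, put

$$\mathcal Z(w)=\int_0^1P(s,w,w')\,ds,\qquad\mathcal J(w)=\|w(0)\|^2+\|w'(0)\|^2+\int_0^1Q(s,w,w')\,ds.$$

This section proves the following result.

**Proposition 4.1.** *If $h$ is efficiently computable, there are positive integers $M,R,\Lambda$ and polynomial maps $P,Q$, with coefficients in $\mathbb Q[\pi,\ln2]$, such that:*

(a) *$d_\Gamma(\mathcal Z(w))\le\Lambda\mathcal J(w)$ for all $w\in\mathcal W$;*

(b) *every point of $\Gamma$ equals $\mathcal Z(w)$ for some $w\in\mathcal W$ with $w(0)=w'(0)=0$ and $\mathcal J(w)=0$.*

*For any Lipschitz $h$ and any $m\ge1$, properties (a) and (b) can be obtained with $P,Q$ of class $C^m$ and $M=2(m+2)d$.*

### 4.1. Counter machines

A *machine* consists of an initial vector $c^1\in\mathbb Z_{\ge0}^\nu$ of counters and a finite set $\mathcal I$ of instructions. An instruction $j$ has

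- an increment $\Delta_j\in\mathbb Z^\nu$;
- a set $S_j\subset\{1,\dots,\nu\}$ of tested counters, on which $\Delta_j$ vanishes;
- a printing flag $\beta_j\in\{0,1\}$ and a digit $e_j\in\mathbb Z^{d+1}$, with $e_j=0$ if $\beta_j=0$.

For a sequence $(j_k)_{k\ge1}$ of instructions, put

$$c^{k+1}=c^k+\Delta_{j_k},\qquad n_1=0,\qquad n_{k+1}=n_k+\beta_{j_k}.$$

Step $k$ is *legal* if $c^{k+1}\ge0$ and $c^k_i=0$ for all $i\in S_{j_k}$. A *run* is an infinite sequence whose steps are all legal. Its *output* is $\sum_k2^{-n_{k+1}}e_{j_k}$.

The machine has *rate* $a$ if every finite legal sequence, including the empty one, extends to a run, and if

$$|n_k-a\log_2k|\le C\qquad\text{for all runs and all }k.\tag{5}$$

**Lemma 4.2.** *If $h$ is efficiently computable, then for every integer $a\ge1$ there is a machine of rate $a$ whose set of outputs is $\Gamma$.*

*Proof.* We may divide $h$ by a power of two and compensate in the last coordinate of the digits. So assume that $|h|\le1/8$ and that $h$ is $1/8$-Lipschitz for $|\cdot|_\infty$.

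We first describe a nondeterministic Turing machine working in stages. It starts with $z^0=0$ and $h_0=\eta^0=0$. At stage $n\ge1$ it chooses any $\epsilon\in\{0,1\}^d$ and sets $z^n=z^{n-1}+2^{-n}\epsilon$. It then computes a dyadic number $h_n$ with $|h_n-h(z^n)|\le2^{-n-3}$, so that $|h_n-h_{n-1}|\le2^{-n-1}$.

If $|h_{n-1}-\eta^{n-1}|\le2^{-n}$, then $|h_n-\eta^{n-1}|\le\frac32 2^{-n}$. The machine can therefore find $\epsilon'\in\{-1,0,1\}$ such that $\eta^n=\eta^{n-1}+2^{-n}\epsilon'$ satisfies $|h_n-\eta^n|\le2^{-n-1}$. It ends the stage by printing $(\epsilon,\epsilon')$. The possible limits of $(z^n,\eta^n)$ are exactly the points of $\Gamma$. On a single tape, stage $n$ takes $2^{o(n)}$ steps and uses the first $Sn$ cells, for a constant $S$.

We now simulate the tape by counters. Number the symbols $0,\dots,B-1$, with $0$ for the blank, and choose an integer $l$ with $B^{S/l}\le2^{1/(2a)}$. For each residue class of cells modulo $l$, use two counters. Their digits in base $B$ are the symbols in that class to the left and to the right of the head, the nearest symbol being the least significant. The finite control stores the state, the scanned symbol and the position of the head modulo $l$.

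During stage $n$ these counters are at most $C2^{n/(2a)}$. A move of the head requires a multiplication by $B$, the addition of a digit, and a division by $B$ with remainder. With a scratch counter this takes at most $C2^{n/(2a)}$ unit operations. Hence stage $n$ takes at most $C2^{n/a}$ operations.

Keep also $2^{\lfloor n/a\rfloor}$ in a further counter, doubled every $a$ stages, and move it to the scratch counter and back once per stage. The length of stage $n$, and hence the time of the $n$th printing, now lies between $C^{-1}2^{n/a}$ and $C2^{n/a}$. This gives (5).

The result is a program that never halts. Its commands are increments, printings, nondeterministic jumps, and tests that either find a counter zero or decrement it. We may assume that no line leads directly to itself. Add one counter for each line, equal to one when that line is current and zero otherwise. Each branch of each command becomes an instruction that also transfers this unit to the next line. The legal sequences are then exactly the executions of the program. □

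### 4.2. A penalized differential system for the runs

Fix a machine of integer rate $a\ge101$ with output set $\Gamma$. We consider curves $q(\tau)=(X,p,\alpha,c,\gamma)\in\mathbb R^M$, $\tau\ge1$, where

$$X=(\zeta,\phi)\in\mathbb C\times\mathbb R=\mathbb R^3,\qquad p\in\mathbb R^{(d+1)\times3},\qquad\alpha\in\mathbb R^{\mathcal I},\qquad c,\gamma\in\mathbb R^\nu.$$

The variable $\zeta$ is a clock, $\tau^{-a}\phi$ is the weight of the current digit, and $p$ is an adjoint state. The vector $\alpha$ selects the instruction, $c$ holds the counters, and $\gamma$ is a slack variable. Step $k$ takes place on $I_k=[k,k+1]$.

Let $b=16/429$, so that $b\int_0^1(1-\cos2\pi\tau)^7d\tau=1$. Define

$$\xi=1-\operatorname{Re}\zeta,\qquad\chi_j=b\,\xi^4\alpha_j^2(3\xi-2\alpha_j),$$

$$F=\Big(2\pi\mathrm i\zeta,\ \frac a\tau\phi-\phi\ln2\sum_j\beta_j\chi_j\Big),\qquad F_0=\phi\ln2\sum_j\chi_je_j,\qquad H=F_0+pF.$$

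When $\alpha=\xi\mathbf 1_j$ we have $\chi=b\xi^7\mathbf 1_j$. The residual $\varrho=(\varrho_1,\dots,\varrho_5)$ of a curve is given by

$$\varrho_1=X'-F,\qquad\varrho_2=p'-\frac a\tau p+\partial_XH,\qquad\varrho_3=c'-\sum_j\chi_j\Delta_j,$$

$$\varrho_4=\Big(\xi-\sum_j\alpha_j,\ (\alpha_i\alpha_j)_{i\ne j}\Big),\qquad\varrho_5=\Big((c_i+\tfrac12-\gamma_i^2)_{i\le\nu},\ (\alpha_jc_i)_{j\in\mathcal I,\,i\in S_j}\Big).$$

With $X_1=(1,1)\in\mathbb C\times\mathbb R$, set

$$J(q)=\|X(1)-X_1\|^2+\|c(1)-c^1\|^2+\int_1^\infty\tau^{-101}\|\varrho\|^2\,d\tau,\tag{6a}$$

$$Z(q)=p(1)(X_1-X(1))+\int_1^\infty\tau^{-a}(H-pX')\,d\tau.\tag{6b}$$

Both $\|\varrho\|^2$ and $H-pX'$ are polynomials in $(1/\tau,q,q')$, of degree at most $16$ in $(q,q')$. This degree bound is independent of the machine and of $a$.

Let $\mathcal Q_R$ be the set of locally Lipschitz curves with $\|q\|+\|q'\|\le R\tau^4$ almost everywhere. On $\mathcal Q_R$ both integrals converge and $J$ is bounded.

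**Lemma 4.3.** *For every run there is a curve $q^*\in W^{2,\infty}_{\rm loc}$ such that $J(q^*)=0$ and $Z(q^*)$ is the output of the run. With $C$ independent of the run,*

$$\|q^*\|+\|q^{*\prime}\|+\|q^{*\prime\prime}\|\le C\tau^2,\qquad C^{-1}\le\phi^*\le C.\tag{7}$$

*Proof.* Let $j(\tau)=j_k$ on $[k,k+1)$, and take

$$\zeta^*=e^{2\pi\mathrm i\tau},\qquad\xi^*=1-\cos2\pi\tau,\qquad\alpha^*=\xi^*\mathbf 1_{j(\tau)},\qquad\chi^*=b(\xi^*)^7\mathbf 1_{j(\tau)}.$$

Since $\xi^*$ has double zeros at the integers, $\alpha^*\in W^{2,\infty}$. Define $\phi^*$ and $c^*$ by $\varrho_1=0$, $\varrho_3=0$, $\phi^*(1)=1$ and $c^*(1)=c^1$.

On $I_k$, the curve $c^*$ describes the segment from $c^k$ to $c^{k+1}$. Thus $c^*\ge0$, and the counters tested by $j_k$ vanish on $I_k$. With $\gamma_i^*=(c_i^*+\frac12)^{1/2}$ we obtain $\varrho_4=0$ and $\varrho_5=0$.

On $I_k$, the function $\Phi=\tau^{-a}\phi^*$ solves $\Phi'=-(\ln2)\beta_{j_k}b(\xi^*)^7\Phi$. So it passes monotonically from $2^{-n_k}$ to $2^{-n_{k+1}}$. By (5) this gives the bounds on $\phi^*$. It also gives

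$$\int_{I_k}\tau^{-a}F_0\,d\tau=2^{-n_{k+1}}e_{j_k}.\tag{8}$$

Let $W(s,\tau)$ be the transition matrix of $\delta'=(\partial_XF)\delta$ along $(X^*,\alpha^*)$. For a solution $\delta=(\delta_\zeta,\delta_\phi)$, the modulus $|\delta_\zeta|$ is constant and $|(\delta_\phi/\phi^*)'|\le C|\delta_\zeta|$. Hence $\|W(s,\tau)\|\le Cs$ for $s\ge\tau$. Consequently

$$p^*(\tau):=\tau^a\int_\tau^\infty s^{-a}\,\partial_XF_0(s)\,W(s,\tau)\,ds$$

is $O(\tau^2)$, and it solves $\varrho_2=0$. The coefficients of this linear equation are bounded and Lipschitz, so $p^{*\prime}$ and $p^{*\prime\prime}$ are $O(\tau^2)$ too. The other components of $q^*$ are $O(\tau)$ and have bounded first and second derivatives. Finally, $J(q^*)=0$, and (8) identifies $Z(q^*)$ with the output. □

We now associate a run with an arbitrary $q\in\mathcal Q_R$. For quantities attached to $I_k$, we write

$$A\lesssim B\quad\text{if}\quad A\le Ck^\kappa B.$$

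Here $C$ may depend on the machine, on $a$ and on $R$, but not on $q$ or $k$. The exponent $\kappa$ is an **absolute constant**, which may increase finitely many times. Every polynomial in $(1/\tau,q,q')$ used below has absolutely bounded degree, and is therefore $\lesssim1$ in modulus.

For a sequence of instructions $(j_k)$, legal or not, put $\omega=\xi^2(\alpha-\xi\mathbf 1_{j(\tau)})$. With $j=j(\tau)$ we have the identities

$$\chi_i=b\,\omega_i^2(3\xi-2\alpha_i)\quad(i\ne j),\qquad b\xi^7-\chi_j=b\,\omega_j^2(\xi+2\alpha_j).$$

Moreover, $\partial_\xi\chi_i=b\xi^3\alpha_i^2(15\xi-8\alpha_i)$ is divisible by $\xi^2$, vanishes at $\alpha_i=0$, and equals $7b\xi^6$ at $\alpha_i=\xi$. Hence

$$\|\chi-b\xi^7\mathbf 1_j\|\lesssim\|\omega\|^2,\qquad\|\partial_\xi\chi-7b\xi^6\mathbf 1_j\|\lesssim\|\omega\|.\tag{9}$$

**Lemma 4.4.** *For every $q\in\mathcal Q_R$ there is a run such that, for all $k$,*

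$$\int_{I_k}\|\omega\|^2d\tau+\sup_{I_k}\|X-X^*\|^2\lesssim J(q).$$

*Proof.* Write $J=J(q)$, and recall that $J\le C$. From (6a),

$$\int_1^{k+1}\|\varrho\|^2\lesssim J,\qquad\int_1^{k+1}\|\varrho\|\lesssim J^{1/2}.$$

Variation of constants in the equation for $\zeta$ gives

$$\sup_{I_k}|\zeta-\zeta^*|\lesssim J^{1/2}.\tag{10}$$

If a function $\varphi$ on a unit interval has its supremum norm and its Lipschitz constant bounded by $B$, then $\sup\|\varphi\|^3\le8B\int\|\varphi\|^2$. The residuals $\varrho_4,\varrho_5$ contain no derivatives, so this applies to them with $B\lesssim1$:

$$\sup_{I_k}(\|\varrho_4\|+\|\varrho_5\|)\lesssim J^{1/3}.\tag{11}$$

*Step 1: reading the instructions.* Say that $j$ *leads* at $\tau$ if $|\alpha_j(\tau)|=|\alpha(\tau)|_\infty$. In that case $|\xi|\le\|\varrho_4\|+|\mathcal I||\alpha_j|$. Multiplying by $|\alpha_i|$ gives $|\xi\alpha_i|\lesssim\|\varrho_4\|$ for $i\ne j$. Since also $|\alpha_j-\xi|\le\|\varrho_4\|+\sum_{i\ne j}|\alpha_i|$, we obtain

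$$|\xi|\,\|\alpha-\xi\mathbf 1_j\|\lesssim\|\varrho_4\|\qquad\text{whenever }j\text{ leads}.\tag{12}$$

Choose $j_k$ leading at $k+\frac12$. At the points of $I_k$ where $j_k$ leads, (12) gives $\|\omega\|\lesssim\|\varrho_4\|$.

Suppose that $j_k$ does not lead at $\tau\in I_k$. By continuity, two different indices lead at some $\tau_0$ between $\tau$ and $k+\frac12$. Applying (12) to both and using (11), we find $\xi(\tau_0)^2\lesssim J^{1/3}$. Since $0\le\xi^*(\tau)\le\xi^*(\tau_0)$, estimate (10) gives $|\xi(\tau)|\lesssim J^{1/6}$. Using (12) for an index leading at $\tau$, we conclude that

$$\|\omega(\tau)\|\lesssim\|\varrho_4(\tau)\|+|\xi(\tau)|^3\lesssim\|\varrho_4(\tau)\|+J^{1/2}.$$

This bound thus holds on all of $I_k$, and

$$\int_{I_k}\|\omega\|^2\lesssim J\qquad\text{for all }k.\tag{13}$$

The functions $\chi^*$ and $c^*$ of Lemma 4.3 make sense for any sequence of instructions. For any sequence satisfying (13), estimates (9) and (10) imply

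$$\int_1^{k+1}\|\chi-\chi^*\|\lesssim J^{1/2},\qquad\text{and hence}\qquad\sup_{I_k}\|c-c^*\|\lesssim J^{1/2}.\tag{14}$$

*Step 2: making the sequence legal.* Suppose that $k_0$ is the first illegal step. We claim that

$$1\le Ck_0^\kappa J.\tag{15}$$

If $c_i^{k_0+1}\le-1$ for some $i$, then at $\tau=k_0+1$ we have $\frac12\le\|\varrho_5\|+|c_i-c_i^*|$. So (11) and (14) give (15).

Otherwise $c_i^*\ge1$ on $I_{k_0}$ for some $i\in S_j$, where $j=j_{k_0}$. Consider $\tau=k_0+\frac12$, where $\xi^*=2$. If $\xi<1$ or $c_i<\frac12$ there, (15) follows from (10) or (14). In the remaining case, (11) and (12) give

$$\tfrac12\le\xi^2c_i\le|\xi||\alpha_jc_i|+|c_i||\xi||\xi-\alpha_j|\lesssim J^{1/3}.$$

This proves the claim.

Replace $(j_k)_{k\ge k_0}$ by a legal continuation of $(j_k)_{k<k_0}$. For $k\ge k_0$, the new $\omega$ satisfies $\int_{I_k}\|\omega\|^2\lesssim1\lesssim J$, by (15). Thus (13), and with it (14), holds for a run.

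*Step 3: the weight.* For this run, let $\varrho_{1,\phi}$ be the last component of $\varrho_1$. The terms containing $a/\tau$ cancel in

$$\Big(\frac\phi{\phi^*}\Big)'=\frac1{\phi^*}\Big(\varrho_{1,\phi}-\phi\ln2\sum_j\beta_j(\chi_j-\chi_j^*)\Big).$$

Using $|\phi(1)-1|\le J^{1/2}$, the bounds on $\phi^*$ in (7), and (14), we get $\sup_{I_k}|\phi-\phi^*|\lesssim J^{1/2}$. Together with (10) and (13), this proves the lemma. □

### 4.3. The adjoint correction

**Lemma 4.5.** *There is an absolute integer $a_0\ge101$ with the following property. For every machine of rate $a_0$, with output set $\Gamma$, and for every $R$, there is $C$ such that*

$$d_\Gamma(Z(q))\le CJ(q)\qquad\text{for all }q\in\mathcal Q_R.$$

*Proof.* Keep $a\ge101$ arbitrary for now. Take the run given by Lemma 4.4, denote its output by $Z^*$, and put $\delta=X-X^*$.

For fixed $\tau$, let $\widetilde H(\cdot)$ be the function of $X$ obtained from $H$ by taking $p=p(\tau)$ and replacing $\chi$ by $b\xi^7\mathbf 1_{j(\tau)}$. Since $X^*$ solves its differential equation exactly, (8) gives

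$$Z^*=\int_1^\infty\tau^{-a}\big(\widetilde H(X^*)-pX^{*\prime}\big)\,d\tau.$$

Subtract this from (6b) and integrate $-\tau^{-a}p\delta'$ by parts. The boundary term at infinity vanishes, and the one at $\tau=1$ cancels the first term of (6b). Since $p'-ap/\tau=\varrho_2-\partial_XH$, we obtain

$$Z(q)-Z^*=\int_1^\infty\tau^{-a}\big[H-\widetilde H(X^*)-(\partial_XH)\delta+\varrho_2\delta\big]\,d\tau.$$

The bracket is the sum of

$$H-\widetilde H(X),\qquad\widetilde H(X)-\widetilde H(X^*)-\partial_X\widetilde H(X)\delta,\qquad(\partial_X\widetilde H(X)-\partial_XH)\delta,\qquad\varrho_2\delta.$$

By (9) and Taylor's formula, their norms are respectively $\lesssim\|\omega\|^2$, $\|\delta\|^2$, $\|\omega\|\|\delta\|$ and $\|\varrho_2\|\|\delta\|$. Lemma 4.4 and (6a) now give

$$\|Z(q)-Z^*\|\le CJ(q)\sum_{k\ge1}k^{\kappa-a}.$$

The exponent $\kappa$ depends neither on $a$ nor on the machine. Any integer $a_0\ge\max(101,\kappa+2)$ therefore has the required property. □

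### 4.4. Proof of Proposition 4.1

*The polynomial case.* Take the machine of Lemma 4.2 with rate $a=a_0$. We compress the time axis by setting $s=1/\tau$ and $w(s)=s^6q(1/s)$. Then

$$q=s^{-6}w,\qquad q'=6s^{-5}w-s^{-4}w',\qquad w''=30s^4q-10s^3q'+s^2q'',\tag{16}$$

where $q$ is differentiated in $\tau$ and $w$ in $s$.

Since $101-2-6\cdot16=3$, the integrals in (6) become integrals over $[0,1]$ of polynomials in $(s,w,w')$ divisible by $s^3$. Each boundary term in (6) is a polynomial $\Psi(w(1))$, and

$$\Psi(w(1))=\int_0^1\big(4s^3\Psi(w)+s^4D\Psi(w)w'\big)\,ds.$$

We thus obtain polynomials $P,Q$, divisible by $s^3$, with $\int_0^1P=Z(q)$ and $\int_0^1Q=J(q)$. Their coefficients lie in $\mathbb Q[\pi,\ln2]$. By construction, $\int_0^1Q\ge0$ for every $w\in W^{2,\infty}$.

By (7) and (16), the curves $q^*$ give curves $w$ with $w(0)=w'(0)=0$ and $|w''|_\infty\le R$, for an integer $R$ independent of the run. This fixes $R$ and proves (b).

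For (a), let $w\in\mathcal W$, and define $s_0\in[0,1]$ by $s_0^2=\max(|w(0)|_\infty,|w'(0)|_\infty)$. Fix a smooth function $\vartheta$ equal to one near $0$ and to zero on $[1,\infty)$. Put

$$\tilde w(s)=w(s)-(w(0)+sw'(0))\,\vartheta(s/s_0),$$

with $\tilde w=w$ if $s_0=0$. Then $\tilde w(0)=\tilde w'(0)=0$ and $\|\tilde w''\|\le C$. By (16), the corresponding curve $\tilde q$ belongs to $\mathcal Q_{R'}$, with $R'$ independent of $w$.

The curves $w$ and $\tilde w$ agree on $[s_0,1]$, and $P,Q$ are $O(s^3)$ along both. So their integrals differ by at most $Cs_0^4$. Lemma 4.5 gives

$$d_\Gamma(\mathcal Z(w))\le CJ(\tilde q)+Cs_0^4\le C\int_0^1Q(s,w,w')\,ds+Cs_0^4\le\Lambda\mathcal J(w).$$

*The case of class $C^m$.* Put $l=m+2$ and $M=2ld$. Let $E\subset[0,1]^M$ be the product of $M$ middle-third Cantor sets. Split the coordinates of $\bar w\in E$ into $d$ groups of $2l$. In each group, interlace the halved ternary digits and read the result in base two. This defines a surjection $z:E\to[0,1]^d$.

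If $|\bar w-\hat w|_\infty<3^{-n}$, the first $n$ ternary digits of all coordinates agree, so $|z(\bar w)-z(\hat w)|_\infty\le4^{-ln}$. Hence $Z_0=(z,h\circ z)$ maps $E$ onto $\Gamma$, and

$$\|Z_0(\bar w)-Z_0(\hat w)\|\le C\|\bar w-\hat w\|^l.$$

By Whitney's extension theorem [19, Chapter VI, Theorem 4], such a map extends to a $C^{l-1,1}$ map on $\mathbb R^M$ whose derivatives of orders $1,\dots,l-1$ vanish on $E$. Taylor's formula gives $d_\Gamma(Z_0(\cdot))\le Cd_E^{\,l}$.

Let $\rho$ be the regularized distance to $E$ [19, Chapter VI, Theorem 2]. It is comparable to $d_E$ and smooth off $E$, and its derivatives of order $i$ are $O(d_E^{1-i})$. Thus $J_0=\rho^l$ is of class $C^{m+1}$, vanishes on $E$, and satisfies $d_\Gamma(Z_0)\le CJ_0$. Take

$$P(s,w,v)=Z_0(w)+sDZ_0(w)v,\qquad Q(s,w,v)=J_0(w)+sDJ_0(w)v.$$

The integrals of $P$ and $Q$ are $Z_0(w(1))$ and $J_0(w(1))$, which proves (a). The curves $w(s)=s^2\bar w$, with $\bar w\in E$, give (b) with $R=2$. □

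## 5. Proof of Theorem 3.1

We prove both parts together, using the data of Proposition 4.1. Write $P=(\bar P,P_{d+1})$ and $\mathcal Z=(\bar{\mathcal Z},\mathcal Z_{d+1})$, and put $\Lambda_1=(1+L)\Lambda$. The state is

$$y=(z,\eta,\sigma,w,v,r)\in\mathbb R^d\times\mathbb R\times\mathbb R\times\mathbb R^M\times\mathbb R^M\times\mathbb R.$$

Thus $N=d+2M+3$ and $K=\{r\ge0\}$. We first solve the problem with a succession of systems, and then merge them into one.

**Step 1.** Let $\lambda_0,\dots,\lambda_{2d+1}$ be the list $0,\mathbf 1_1,-\mathbf 1_1,\dots,\mathbf 1_d,-\mathbf 1_d,0$ in $\mathbb R^d$. Consider the following $\ell=2d+5$ phases. Each has a local time $s\in[0,1]$ and is reflected at $r=0$. Variables that are not listed stay constant.

| Phase | Dynamics before reflection | Control set |
|---|---|---|
| $1$ | $z_1'=u,\quad\eta'=Lu$ | $[0,1]$ |
| $2$ | $(w',v')=u,\quad r'=-1$ | $[-1,0]^{2M}$ |
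| $3$ | $\eta'=\Lambda_1(\Vert w\Vert^2+\Vert v\Vert^2)$ | $\{0\}$ |
| $4$ | $w'=v,\quad v'=u,\quad z'=-\bar P(s,w,v),\quad\eta'=(P_{d+1}+\Lambda_1Q)(s,w,v)$ | $[-R,R]^M$ |
| $4+i$, for $1\le i\le2d+1$ | $r'=\langle\lambda_i-\lambda_{i-1},z\rangle$ | $\{0\}$ |

Start from a point of $[0,1]^N$, with components $z^0$ and $\eta^0$, at any local time of phase 1. That phase, which is included only to obtain (3), adds $(\delta\mathbf 1_1,L\delta)$ to $(z,\eta)$ for some $\delta\ge0$. After phase 2 we have $r=0$ and $(w,v)\in[-1,1]^{2M}$, and the value $(w,v)=0$ is attainable. During phase 4, $w$ describes a curve of $\mathcal W$.

In the remaining phases, the unreflected path of $r$ is the polygonal line through the values $\langle\lambda_i,z\rangle$. It starts and ends at zero, and its minimum is $-|z|_\infty$. By (2), the final value of $r$ is $|z|_\infty$. The final value of $\eta+Lr$ is therefore

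$$\eta^0+L\delta+\mathcal Z_{d+1}(w)+\Lambda_1\mathcal J(w)+L\,|z^0+\delta\mathbf 1_1-\bar{\mathcal Z}(w)|_\infty.\tag{17}$$

By Proposition 4.1(a), some point $(\bar z,h(\bar z))\in\Gamma$ lies within $\Lambda\mathcal J(w)$ of $\mathcal Z(w)$. By the choice of $\Lambda_1$, the quantity (17) is at least

$$\eta^0+h(\bar z)+L|z^0-\bar z|_\infty\ge\eta^0+h(z^0).$$

Equality holds for $\delta=0$ and the curve that Proposition 4.1(b) assigns to $(z^0,h(z^0))$. So the minimum of (17) is $\eta^0+h(z^0)$.

**Step 2.** Denote the vector field and the control set of phase $i$ by $f^i(s,y,u^i)$ and $U^i$. Define

$$\psi_i(\sigma)=6(\sigma-i+1)(i-\sigma),\qquad s_i(\sigma)=\int_{i-1}^\sigma\psi_i.$$

The polynomial $\psi_i$ is positive exactly on $(i-1,i)$, where $s_i$ increases from $0$ to $1$. With an integer $A$ to be chosen, take $T=\ell+1$ and

$$U=\prod_{i=1}^\ell\{(\mu_i,\mu_iu^i)\mid0\le\mu_i\le1,\ u^i\in U^i\},$$

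$$f=\mathbf 1_\sigma+\sum_{i=1}^\ell\mu_i\psi_i(\sigma)f^i(s_i(\sigma),y,u^i)+A\Big(\psi_1(\sigma)-\sum_{i=1}^\ell\mu_i\psi_i(\sigma)\Big)\mathbf 1_\eta,\tag{18}$$

$$g=\eta+Lr+A(\ell-s_1(\sigma)).$$

The set $U$ is a convex polytope with integer vertices, and $f$ is affine in the control $(\mu_i,\mu_iu^i)_i$. The map $f$ is polynomial in case (i) and of class $C^m$ in case (ii). In the order $\sigma,v,w,z,r,\eta$, each component of $f$ depends only on the control and on earlier variables. Hence (A2) holds. The choice $\mu_1=u^1=1$, with $\mu_i=0$ for $i>1$, gives (3).

Fix $(t,x)\in[0,1]\times[0,1]^N$ and a control. Set $u^i=0$ where $\mu_i=0$. The clock $\sigma$ does not depend on the control, and $\ell\le\sigma(T)\le\ell+2$. Let $\mu_i^*$ equal one when $\psi_i(\sigma)>0$ and zero otherwise. Put

$$\mathcal D=\sum_i\int_t^T(\mu_i^*-\mu_i)\psi_i(\sigma)=\sum_i\int_t^T|\mu_i^*-\mu_i|\,|\psi_i(\sigma)|.$$

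Let $\tilde\eta$ be the $\eta$-component of the solution obtained by deleting the last term of (18). We have

$$\int_t^T\Big(\psi_1(\sigma)-\sum_i\mu_i^*\psi_i(\sigma)\Big)=s_1(\sigma(T))-\ell,$$

and therefore

$$g(y(T))=\tilde\eta(T)+Lr(T)+A\mathcal D.\tag{19}$$

The system for $(\sigma,v,w,z,r,\tilde\eta)$ does not involve $A$, and its solutions are uniformly bounded. By Sect. 2.2 and Gronwall's inequality, replacing $\mu$ by $\mu^*$ while keeping the $u^i$ changes $\tilde\eta(T)+Lr(T)$ by at most $C\mathcal D$. The constant $C$ is independent of $A$, of $(t,x)$ and of the control. Choose $A\ge C$. By (19), this replacement never increases the cost.

We may thus restrict the minimization to $\mu=\mu^*$. After the time changes $s=s_i(\sigma)$, the solution then goes through the phases of Step 1, and its cost is (17). Hence $V(t,x)=\eta^0+h(z^0)$, which proves the theorem. □

**Remark 5.1.** The construction also gives information on reachable sets without reflection. For efficiently computable $h$, start the polynomial system

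$$s'=1,\quad w'=v,\quad v'=u\in[-R,R]^M,\quad z'=\bar P(s,w,v),\quad\eta'=(P_{d+1}+\Lambda_1Q)(s,w,v)$$

at the origin, and project its reachable set at time one onto the variables $(z,\eta)$. By Proposition 4.1, the lower boundary of this projection over $[0,1]^d$ is exactly the graph of $h$. Nevertheless, every smooth final cost gives this system a locally semiconcave value function [3, 4]. The reflecting hyperplane supplies the convex corner in (17), and it is this corner that transfers the irregularity of the reachable set to $V$.
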